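# How Many Derivatives Does Global Superlinear Convergence Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamzolov et al. (2024) proved that the tensor method of order $p$ converges globally and superlinearly on uniformly star-convex functions of degree $q\le p$. There, $p$ is both the smoothness of the objective and the order of the derivatives that are computed. We ask how many derivatives must be computed once smoothness is no obstacle. For deterministic methods with dimension-free guarantees, the answer is exactly $2\lfloor q/2\rfloor$. First, for every even $q$ and every method of order $q-1$, we construct a well-conditioned uniformly convex *polynomial* of degree $q$ on which the convergence is at best linear. In particular, Hessians and third derivatives do not give superlinear convergence on convex quartics. Second, we show that methods of order $q-1$ need $\Theta(\kappa^{2/(3q-2)}\log(1/\varepsilon))$ oracle calls on such polynomials with condition number $\kappa$, so unlimited additional smoothness gives no improvement. Finally, we introduce a reflected tensor step that omits the last derivative when $p$ is odd and keeps global superlinear convergence without convexity.

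## 1 Introduction

We study the problem

$$\min_{x\in\mathbb E} f(x),$$

where $\mathbb E$ is a finite-dimensional Euclidean space and $f$ attains its minimum $f^*$ at a point $x^*$. Two kinds of assumptions are used.

**Definition 1.1.** The $p$-th derivative of $f$ is **$L_p$-Lipschitz** if $\|D^pf(x)-D^pf(y)\|\le L_p\|x-y\|$ for all $x,y\in\mathbb E$.

**Definition 1.2.** Let $q\ge2$ and $\mu>0$. The function $f$ is **$\mu$-uniformly convex of degree $q$** if, for all $x,h$,

$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\tfrac\mu q\|h\|^q. \tag{1}$$

It is **$\mu$-uniformly star-convex of degree $q$** if, for all $x$ and $\alpha\in[0,1]$,

$$f(\alpha x+(1-\alpha)x^*)\le\alpha f(x)+(1-\alpha)f^*-\tfrac{\alpha(1-\alpha)\mu}{q}\|x-x^*\|^q .$$

The first property implies the second with constant $2^{2-q}\mu$. Each of them gives the growth bound

$$\tfrac\mu q\|x-x^*\|^q\le f(x)-f^*. \tag{2}$$

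We measure the quality of the starting point by $R\ge\|x_0-x^*\|$ or by $\Delta_0\ge f(x_0)-f^*$.

For $q>2$ the Hessian at $x^*$ may be singular, and Newton's method may converge only linearly. Tensor methods overcome this. Doikov and Nesterov (2022) proved local superlinear convergence of the method of order $p>q-1$. Kamzolov et al. (2024) proved a global statement for uniformly star-convex functions with $p\ge q$: the gap contracts at iteration $t$ by a factor $\zeta_t$ that decreases to zero and does not depend on the dimension.

The condition $p\ge q$ asks for two things. The objective must be smooth enough, and the method must evaluate derivatives of order $q$. Many objectives are infinitely differentiable, whereas high derivatives are expensive. Moreover, the two requirements can sometimes be separated. The superfast scheme of Nesterov (2021b), which Kamzolov et al. implement, exploits third-order smoothness with gradients and Hessians only.

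Known lower bounds do not decide whether superlinear convergence allows a similar saving. For uniformly convex functions they take the oracle order equal to the smoothness order (Bai and Bullins, 2024; Bai, 2026). Dorn (2026) separates the two orders, but for general convex functions, where the rates are sublinear. This leaves the following question.

> *If a uniformly convex function of degree $q$ is as smooth as we like, how many derivatives must a method compute in order to converge globally and superlinearly?*

**Contributions.**

1. **A linear lower bound on polynomials.** For even $q$, no deterministic method of order $q-1$ has a dimension-free superlinear rate, even on uniformly convex polynomials of degree $q$ (Theorem 3.2). To our knowledge, the earlier lower bounds for uniformly convex functions of degree $q$ with a Lipschitz $q$-th derivative grow only like $\log\log(1/\varepsilon)$. Ours grows like $\log(1/\varepsilon)$.

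2. **The exact complexity.** We determine the dependence on the condition number as well (Theorem 4.1). Polynomials are as hard as arbitrary uniformly convex functions with a Lipschitz derivative of order $q-1$. For quartics and third-order methods, the complexity is $\Theta(\kappa^{1/5}\log(1/\varepsilon))$.

3. **The exact threshold.** For odd $p$, derivatives up to order $p-1$ suffice on uniformly star-convex functions of any degree $q<p+1$ (Theorem 5.1). Hence the answer to the question is $2\lfloor q/2\rfloor$ for every real $q\ge2$ (Corollary 5.2).

## 2 Basic Methods and Tools

**Notation.** Norms of derivatives are operator norms, and $D^jf(x)[h]^j$ is the $j$-th derivative along $h$. A *form* is a homogeneous polynomial. The *leading form* of a polynomial is its homogeneous part of highest degree. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $p$ and $q$, never on the dimension. Named constants are local to each proof.

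**Oracle model.** A call of order $m$ at $x$ returns $f(x),Df(x),\dots,D^mf(x)$. A deterministic method of order $m$ starts at $x_0=0$ and chooses $x_t$ as an arbitrary function of the answers at $x_0,\dots,x_{t-1}$. It may know the dimension and all parameters of the function class.

**High-order model.** Let $\Phi_{x,m}(h)=\sum_{j=0}^m\frac1{j!}D^jf(x)[h]^j$. Under Definition 1.1,

$$|f(x+h)-\Phi_{x,p}(h)|\le \bar L\|h\|^{p+1},\qquad \bar L=\tfrac{L_p}{(p+1)!}. \tag{3}$$

The Basic Tensor Method moves by a minimizer of $\Phi_{x,p}(h)$ plus a multiple of $\|h\|^{p+1}$.

**Polynomials.** By equivalence of norms, for each $r$ there is $\Gamma_r\ge1$ such that

$$\sum_{j=0}^r|a_j|\le\Gamma_r\max_{s\in[0,1]}\Big|\sum_{j=0}^ra_js^j\Big| \tag{4}$$

for all real $a_0,\dots,a_r$. We need two elementary lemmas.

**Lemma 2.1.** *Let $P$ be a polynomial of degree at most $r$ on $\mathbb E$. The constants below depend only on $r$.*

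*(i) If $|P|\le1$ on the unit ball, then $\|D^jP(x)\|\le C(1+\|x\|)^{r-j}$ for $j\le r$. If $P$ is a form of degree $r$, then $1+\|x\|$ can be replaced by $\|x\|$.*

*(ii) If $P$ is convex of degree $r\geq 2$ and its leading form is at least $\frac12\|h\|^r$, then $P$ is $c$-uniformly convex of degree $r$.*

*Proof.* (i) Applying (4) on each ray bounds every homogeneous part of $P$ on the unit ball. Polarization then bounds the associated symmetric multilinear maps.

(ii) The polynomial $\varphi(s)=P(x+sh)-P(x)-s\langle\nabla P(x),h\rangle$ is nonnegative and nondecreasing on $[0,1]$. Its leading coefficient is at least $\frac12\|h\|^r$. By (4), $\frac12\|h\|^r\le\Gamma_r\varphi(1)$. ∎

**Lemma 2.2.** *Let $F(u,z)=\psi(u)\|z\|^{2j}$, where $j\ge1$ is an integer and $\psi\ge0$ is twice differentiable. If $\|\nabla^2\psi(u)\|\le M$ and $\|\nabla\psi(u)\|^2\le M\psi(u)$ at a point $u$, then*

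$$D^2F(u,z)[(h,v)]^2\ge\psi(u)\|z\|^{2j-2}\|v\|^2-5j^2M\|z\|^{2j}\|h\|^2 .$$

*For $\psi(u)=\|u-y\|^{2i}$ with an integer $i\ge1$, one can take $M=4i^2\|u-y\|^{2i-2}$.*

*Proof.* Put $a=\sqrt M\|z\|^j\|h\|$ and $b=\sqrt{\psi(u)}\|z\|^{j-1}\|v\|$. By the product rule, the second derivative is at least $-a^2-4jab+2jb^2$. Now use $4jab\le4j^2a^2+b^2$. ∎

Thus the nonconvexity of such a product can be repaired by adding curvature in $u$ alone.

## 3 A Linear Lower Bound for Uniformly Convex Polynomials

We use the notion of global superlinear convergence from Kamzolov et al. (2024), with its uniformity made explicit.

**Definition 3.1.** A method with a bounded number of oracle calls per iteration has a **dimension-free global superlinear rate** on a class of functions if there is one sequence $1>\zeta_0>\zeta_1>\dots$, tending to zero, such that iteration $t$ multiplies $f-f^*$ by at most $\zeta_t$, for every function of the class and in every dimension.

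Some uniformity is needed. In dimension $d$, a polynomial of degree $q$ is determined by $d+1$ calls of order $q-1$.

Simple examples suggest that Hessians might always be enough. If $\nabla^2f(x^*)$ is nonsingular, Newton's method converges quadratically near $x^*$. At the other extreme, let $f$ be a form of degree $q$ in $x-x^*$. Euler's identity gives

$$x^*=x-(q-1)[\nabla^2f(x)]^{-1}\nabla f(x)$$

wherever the Hessian is invertible.

The usual constructions of hard functions also fail. The uniform convexity constant of the chain $\sum_i(\xi_i-\xi_{i+1})^4$ tends to zero with the dimension. Adding $\mu\|x\|^4$ repairs this, but makes the function strongly convex near any $x^*\ne0$. Local modifications are too weak: a bump of radius $r$ with a Lipschitz $q$-th derivative has height $O(r^{q+1})$, while moving the minimizer by about $r$ requires height of order $r^q$.

Our instance has a different amount of curvature at every scale. We begin with the version in which the condition number is a constant.

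**Theorem 3.2.** *Let $q\ge2$ be even. There are constants $\theta\in(0,\frac12]$ and $c,C>0$ with the following property. For every $T$ and every deterministic method of order $q-1$ on $\mathbb R^{2T+2}$, there is a $c$-uniformly convex polynomial $f$ of degree $q$ such that*

- *its leading form lies between $\frac12\|h\|^q$ and $\frac32\|h\|^q$;*
- *$f^*=0$, $\|x^*\|\le2$, and $\|D^jf(0)\|\le C$ for all $j\ge0$;*
- *$f(x_t)-f^*\ge c\,\theta^{qt}$ for all $t=0,\dots,T$.*

Here $L_p=0$ for every $p\ge q$. By the remark after Definition 3.1, the dimension is optimal up to a factor of about two.

*Proof.* Let $q=2n$.

**Step 1: the polynomial.** Take orthonormal coordinates $(\xi_0,w_0,\dots,\xi_T,w_T)$ and set

$$X_j=(\xi_j,w_j,\dots,\xi_T,w_T),\quad X_{T+1}=0,\qquad b_0=1,\quad b_{j+1}=\theta\xi_{j},\qquad u_j=(\xi_j-b_j,\,w_j).$$

For a constant $A\ge0$, define $f=\sum_{j=0}^TP_j$, where

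$$P_j=\big(\|u_j\|^2+\|X_{j+1}\|^2\big)^n-\|X_{j+1}\|^q+A\,b_j^{q-2}\|u_j\|^2. \tag{5}$$

Each $P_j$ is nonnegative and vanishes when $u_j=0$. Hence $f^*=0$ is attained at $\xi_j=\theta^j$, $w_j=0$, a point of norm less than $2$.

Since $\|u_j\|^2+\|X_{j+1}\|^2=\|X_j\|^2+b_j(b_j-2\xi_j)$, every tail of the sum telescopes:

$$\sum_{j\ge t}P_j=\|X_t\|^q+E(b,X_t)+A\sum_{j\ge t}b_j^{q-2}\|u_j\|^2, \tag{6}$$

where $b=(b_t,\dots,b_T)$ and

$$E(b,X_t)=\sum_{j\ge t}\Big[\big(\|X_j\|^2+b_j(b_j-2\xi_j)\big)^n-\|X_j\|^q\Big].$$

Regard $b$ and $X_t$ as independent variables of $E$. Then $E$ is a form of degree $q$ and $E(0,\cdot)=0$. It is bounded by $C$ on the unit ball, because $\sum_j|b_j(b_j-2\xi_j)|\le\|b\|(\|b\|+2\|X_t\|)$. So Lemma 2.1(i) applies to $E$.

**Step 2: convexity.** For $q=2$ take $A=0$; then $f=\sum_j\|u_j\|^2$ is convex. Let $q\ge4$. We choose a large constant $\Lambda\ge2$, then $A$, and then a small $\theta\le1/\Lambda$.

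Fix a point and a direction. Let $\beta_j,\eta_j,H_j$ be the derivatives of the affine maps $b_j,u_j,X_j$ in this direction. A double prime denotes the second directional derivative. From $b_{j+1}=\theta\xi_j$ we get

$$\beta_0=0,\qquad|\beta_{j+1}|\le\theta(|\beta_j|+\|\eta_j\|). \tag{7}$$

Lemma 2.2 gives

$$\big(b_j^{q-2}\|u_j\|^2\big)''\ge b_j^{q-2}\|\eta_j\|^2-Cb_j^{q-4}\|u_j\|^2\beta_j^2. \tag{8}$$

Let $t\le T$ be the first index with $\|X_t\|\ge\Lambda|b_t|$. If there is none, put $t=T+1$.

*The terms with $j\ge t$.* Suppose $t\le T$, and write $\beta=(\beta_t,\dots,\beta_T)$. We have $\|b\|\le|b_t|+\theta\|X_t\|\le2\|X_t\|/\Lambda$. The bounds on $D^2E$ and $D^3E$, together with $E(0,\cdot)=0$, give

$$|E''|\le C\|X_t\|^{q-2}\Big(\tfrac1\Lambda\|H_t\|^2+\|\beta\|\|H_t\|+\|\beta\|^2\Big).$$

Fix $\Lambda$ larger than this $C$. Also, $(\|X_t\|^q)''\ge4\|X_t\|^{q-2}\|H_t\|^2$. For $j\ge t$ we have $|b_j|\le\|X_t\|$ and $\|u_j\|\le2\|X_t\|$. Thus (6), (8) and Young's inequality yield

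$$\sum_{j\ge t}P_j''\ge\|X_t\|^{q-2}\big(2\|H_t\|^2-C(1+A)\|\beta\|^2\big).$$

Since $\|\beta\|^2\le\beta_t^2+\theta^2\|H_t\|^2$, for $\theta$ small in terms of $A$ we obtain

$$\sum_{j\ge t}P_j''\ge-C(1+A)\|X_t\|^{q-2}\beta_t^2. \tag{9}$$

For $t=T+1$, both sides of (9) are zero.

*The terms with $j<t$.* Here $\|u_j\|$ and $\|X_{j+1}\|$ are at most $(\Lambda+1)|b_j|$. The first two terms of (5) add up to

$$\sum_{i=1}^n\tbinom ni\|u_j\|^{2i}\|X_{j+1}\|^{2(n-i)}.$$

The summand with $i=n$ is convex, and Lemma 2.2 applies to the others. The second derivative of this sum is therefore at least $-C_1b_j^{q-2}\|\eta_j\|^2$, where $C_1$ depends only on $q$ and $\Lambda$. Fix $A=C_1+1$. By (8),

$$P_j''\ge b_j^{q-2}\big(\|\eta_j\|^2-C\beta_j^2\big). \tag{10}$$

*Summation.* Put $W_j=b_j^{q-2}$ for $j<t$, and $W_t=(\|X_t\|/\Lambda)^{q-2}$. These weights are nonincreasing. Indeed, for $j<t$ both $|b_{j+1}|$ and $\|X_{j+1}\|/\Lambda$ are at most $\|X_j\|/\Lambda<|b_j|$. Let

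$$U=\sum_{j<t}W_j\|\eta_j\|^2,\qquad V=\sum_{j\le t}W_j\beta_j^2 .$$

By (9) and (10), $f''\ge U-C_2V$, with $C_2$ independent of $\theta$. By (7), $V\le2\theta^2(V+U)$, so $V\le4\theta^2U$. Hence $f''\ge0$ once $4\theta^2C_2\le1$.

**Step 3: size.** If $b_0$ is treated as a variable, $f$ is a form of degree $q$ in $(b_0,X_0)$. Its leading form as a polynomial in $X_0$ is therefore (6) with $t=0$ and $b_0=0$. In that case $\|b\|\le\theta\|X_0\|$, so (6) differs from $\|X_0\|^q$ by at most $C\theta\|X_0\|^q$. Take $C\theta\le\frac12$. Lemma 2.1(ii) now gives uniform convexity.

With $b_0=1$, formula (6) shows that $|f|\le C$ on the unit ball. Lemma 2.1(i) then bounds the derivatives at $0$.

**Step 4: the choice of coordinates.** We choose orthonormal vectors $e_j,e_j'$ while the method runs, and put $\xi_j=\langle e_j,x\rangle$ and $w_j=\langle e_j',x\rangle$.

When $x_t$ arrives, first choose $e_t'$ so that $x_t$ lies in the span of $e_0,e_0',\dots,e_{t-1},e_{t-1}',e_t'$. Then choose $e_t$ orthogonal to this span. Answer with the derivatives of $P_0+\dots+P_t$. This polynomial is already determined, because $\|X_{j+1}\|^2=\|x\|^2-\sum_{i\le j}(\xi_i^2+w_i^2)$.

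The remainder $\sum_{j>t}P_j$ is a form of degree $q$ in $(\xi_t,X_{t+1})$, and all these coordinates vanish at $x_t$. Its derivatives of order at most $q-1$ vanish there too. So all answers agree with the final $f$.

Finally, $\|x_t-x^*\|\ge|\langle e_t,x_t-x^*\rangle|=\theta^t$, and (2) completes the proof. ∎

## 4 Exact Complexity on Uniformly Convex Polynomials

Additional smoothness might still improve the constant in the linear rate. We now show that it does not.

Let $\mathcal P_q(\mu,L,R)$ consist of the polynomials of degree $q$, in any dimension, that are $\mu$-uniformly convex of degree $q$ and satisfy $\|D^qf\|\le L$ and $\|x^*\|\le R$. Put $\kappa=L/\mu$.

**Theorem 4.1.** *Let $q\ge4$ be even. There are $c,C>0$ such that the following holds for $\kappa\ge C$ and $\varepsilon\le c\mu R^q$. The least number of calls with which a deterministic method of order $q-1$ reaches error $\varepsilon$ on all of $\mathcal P_q(\mu,L,R)$ is*

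$$\Theta\Big(\kappa^{\frac2{3q-2}}\log\frac{\mu R^q}{\varepsilon}\Big).$$

For the lower bound we run a chain of Nesterov's type at each of many scales. The regularizer must be uniformly convex, yet very flat at the solution in the directions used at late scales. It must also not reveal where the solution is. We achieve this with one polynomial that has the required behavior at *every* possible solution.

Let $Y$ be a finite set of unit vectors in a Euclidean space $V$. Define the orthogonal sums

$$\mathbb E_0=\{0\},\qquad\mathbb E_N=V\oplus\bigoplus_{y\in Y}\mathbb E_{N-1}.$$

Thus $\mathbb E_N$ has one copy of $V$ for each sequence of fewer than $N$ elements of $Y$. Given $y_0,\dots,y_{N-1}\in Y$, let $\hat y_i\in\mathbb E_N$ be the vector $y_i$ placed in the copy indexed by $(y_0,\dots,y_{i-1})$.

**Lemma 4.2.** *Let $q\ge4$ be even. There are $\theta\in(0,\frac12]$ and $g>0$, depending only on $q$, with the following property. If distinct points of $Y$ are at distance at least $1$, then for every $N\geq 1$ there is a convex polynomial $\Psi_N$ on $\mathbb E_N$ with leading form $\|\cdot\|^q$ such that, for all $y_0,\dots,y_{N-1}\in Y$,*

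$$\nabla\Psi_N\Big(\sum_{i<N}\theta^i\hat y_i\Big)=g\sum_{i<N}\theta^{i(q-1)}\hat y_i. \tag{11}$$

The proof is in Appendix B.

*Proof of Theorem 4.1.* **Upper bound.** Let $f$ be convex with an $L_p$-Lipschitz $p$-th derivative and $\|x_0-x^*\|\le R$. The deterministic methods of Kovalev and Gasnikov (2022) and Carmon et al. (2022) reach error $\delta$ in $O(1+(L_pR^{p+1}/\delta)^{2/(3p+1)})$ calls of order $p$.

Take $p=q-1$ and $\delta=\frac\mu q(R/2)^q$. By (2), $O(\kappa^{2/(3q-2)})$ calls halve the distance bound. After $i$ such restarts the error is at most $\frac\mu q(2^{-i}R)^q$. This standard argument does not use that $f$ is a polynomial.

**Lower bound.** Fix integers $k\ge2$ and $N\ge1$, and put $S=N(k+1)$. Let $M\ge S^2$ be a large integer depending only on $q,k,N$.

*The possible solutions.* Let $V$ have an orthonormal basis $e[w]$ indexed by the nonempty words $w$ of length at most $k+1$ over an alphabet of $M$ letters. Let $Y$ consist of the unit vectors

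$$y(w)=\frac1{\sqrt{2k}}\sum_{i=1}^ke[w_1\dots w_i]+\frac1{\sqrt2}\,e[w],\qquad|w|=k+1 .$$

The last term keeps distinct points at distance at least $1$, so Lemma 4.2 applies.

A sequence of $S$ letters, numbered from $0$ and cut into $N$ words, determines $y_0,\dots,y_{N-1}$ and the point

$$\bar x=\sum_{i<N}\theta^i\hat y_i=\sum_{t<S}m_te_t .$$

Here $e_0,\dots,e_{S-1}$ are distinct basis vectors of $\mathbb E_N$. The vector $e_t$ depends only on letters $0,\dots,t$, and the $M$ choices of letter $t$ give $M$ orthonormal vectors.

The coefficients do not depend on the letters. With $\rho_t=\theta^{\lfloor t/(k+1)\rfloor}$, we have $m_t=\rho_t/\sqrt2$ at the end of a word and $m_t=\rho_t/\sqrt{2k}$ elsewhere. By (11),

$$\nabla\Psi_N(\bar x)=\sum_{t<S}c_t\frac{e_t}{m_t},\qquad c_t=g\rho_t^{q-2}m_t^2. \tag{12}$$

The sum of the $c_t$ over word number $i$ is $g\theta^{iq}$.

*The chain.* Let $\gamma=1-1/k$ and $\lambda_t=\sum_{j=t}^{S-1}\gamma^{-(j-t+1)}c_j$, with $\lambda_S=0$. Since $\gamma^{-(k+1)}\le8$ and $\theta^q\le\frac1{16}$,

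$$\gamma\lambda_t=\lambda_{t+1}+c_t,\qquad0\le\lambda_t\le g\rho_t^q\sum_{i\ge0}8^{i+1}\theta^{iq}\le16g\rho_t^q. \tag{13}$$

For vectors $\tilde e_t$ chosen below, put $\ell_t(x)=\langle\tilde e_t,x\rangle/m_t$ and

$$f=\Psi_N-\gamma\lambda_0\ell_0+\frac{k^{q-1}}q\sum_{t=1}^{S-1}\lambda_t(\ell_{t-1}-\gamma\ell_t)^q. \tag{14}$$

*The answers.* When $x_t$ arrives, with $t<S$, let $\Pi_t$ be the orthogonal projector onto the span of $x_0,\dots,x_t$. Its trace is at most $S$. So some choice of letter $t$ gives $\|\Pi_te_t\|^2\le S/M$. Make this choice and set $\tilde e_t=e_t-\Pi_te_t$. Answer using (14) with the sum stopped at index $t$.

We have $\ell_j(x_t)=0$ for all $j\ge t$. The omitted terms therefore vanish at $x_t$, together with their derivatives of order at most $q-1$. So all answers agree with $f$.

*Conditioning.* The polynomial $f$ is convex, and its leading form is at least $\|h\|^q$. By Lemma 2.1(ii), it is $\mu_0$-uniformly convex with $\mu_0=\mu_0(q)$.

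Since $M\ge S^2$, we have $\sum_t\langle\tilde e_t,h\rangle^2\le4\|h\|^2$. Also $m_{t-1},m_t\ge\rho_t/\sqrt{2k}$. By (13), the leading form is at most

$$\|h\|^q+Ck^{q-1}k^{q/2}\sum_t|\langle\tilde e_t,h\rangle|^q\le Ck^{(3q-2)/2}\|h\|^q .$$

Hence $\|D^qf\|\le C_1\mu_0k^{(3q-2)/2}$.

*The minimizer.* Suppose first that $\tilde e_t=e_t$ for all $t$. Then $\ell_t(\bar x)=1$, and every difference $\ell_{t-1}-\gamma\ell_t$ equals $1/k$ at $\bar x$. The partial derivative of $f-\Psi_N$ with respect to $\ell_t$ is then $\lambda_{t+1}-\gamma\lambda_t=-c_t$. By (12), this would give $\nabla f(\bar x)=0$.

In fact $\|\tilde e_t-e_t\|\le\sqrt{S/M}$. The numbers $m_t$ and $\lambda_t$ do not depend on $M$, and $\|\bar x\|\le2/\sqrt3$. Therefore $\|\nabla f(\bar x)\|\le C(q,k,N)/\sqrt M$.

By (1), $\frac{\mu_0}q\|\bar x-x^*\|^{q-1}\le\|\nabla f(\bar x)\|$. So we can fix $M$ in advance such that

$$\|\bar x-x^*\|\le\tfrac18\theta^{N-1},\qquad\langle\tilde e_{S-1},\bar x\rangle\ge\tfrac58\theta^{N-1}.$$

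The second inequality uses $m_{S-1}=\theta^{N-1}/\sqrt2$. In particular, $\|x^*\|\le2$.

The vector $\tilde e_{S-1}$ has norm at most $1$ and is orthogonal to $x_0,\dots,x_{S-1}$. Thus $\|x_t-x^*\|\ge\frac12\theta^{N-1}\ge\theta^N$ for all $t<S$.

*Scaling.* Replace $f$ by $\frac\mu{\mu_0}(R/2)^qf(2x/R)$, rescaling the method in the same way. Take $k=\lfloor(\kappa/C_1)^{2/(3q-2)}\rfloor$, which is at least $2$ for large $\kappa$. The new function belongs to $\mathcal P_q(\mu,L,R)$, and

$$f(x_t)-f^*\ge\tfrac\mu qR^q\theta^{q(N+1)}\qquad\text{for all }t<N(k+1).$$

The right side exceeds $\varepsilon$ for some $N\ge c\log(\mu R^q/\varepsilon)$. This proves the lower bound. ∎

## 5 Reflected Tensor Method

The previous sections show that the derivative of even order $q$ cannot be omitted. A last derivative of odd order can be, because its contribution changes sign when the step is reversed.

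Let $p\ge3$ be odd and $L_p>0$. For $\tau\ge1$, put $\lambda=\tau^p/(1+\tau^p)$ and

$$\Omega_{x,\tau}(h)=\lambda\,\Phi_{x,p-1}(h)+(1-\lambda)\,\Phi_{x,p-1}(-\tau h)+2\tau\bar L\|h\|^{p+1}.$$

Since $\lambda+(1-\lambda)(-\tau)^p=0$, replacing $\Phi_{x,p-1}$ by $\Phi_{x,p}$ does not change $\Omega_{x,\tau}$. Also $\lambda+(1-\lambda)\tau^{p+1}\le2\tau$. Hence (3) gives

$$\min\{f(x+h),\,f(x-\tau h)\}\le\Omega_{x,\tau}(h). \tag{15}$$

No convexity is used here. For $p=3$, minimizing $\Omega_{x,\tau}$ is a Newton step with quartic regularization.

For $2\le q<p+1$, write $\Gamma=\Gamma_p$ and define

$$\omega(\varepsilon)=\bar L\,(q/\mu)^{\frac{p+1}q}\varepsilon^{\frac{p+1-q}q},\qquad\nu(\omega)=\max\big\{\omega^{\frac12},\omega^{\frac p{p+1}}\big\}.$$

With $\chi=64\Gamma\nu(\omega)$, put

$$\zeta(\omega)=\begin{cases}\frac34\chi,&\chi\le1,\\[2pt]1-\frac14\chi^{-1/(p-1)},&\chi\ge1.\end{cases}$$

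The function $\zeta$ is strictly increasing, takes values in $(0,1)$, and tends to zero as $\omega\to0$.

> **Algorithm 1: Reflected Tensor Method**
>
> **Input:** $x_0$, $L_p$, $\mu$, $q$, and $\varepsilon_0=\Delta_0>0$. For $t\ge0$:
>
> 1. Set $\omega_t=\omega(\varepsilon_t)$ and $\tau_t=4\Gamma\max\{1,\omega_t^{-1/2}\}$.
> 2. Find $h_t\in\arg\min_h\Omega_{x_t,\tau_t}(h)$.
> 3. Let $x_{t+1}$ be whichever of $x_t+h_t$ and $x_t-\tau_th_t$ has the smaller value of $f$.
> 4. Set $\varepsilon_{t+1}=\zeta(\omega_t)\varepsilon_t$.

In this algorithm $t$ counts iterations, and each iteration uses two calls of order $p-1$.

**Theorem 5.1.** *Let $p\ge3$ be odd and $2\le q<p+1$. Let $f$ be $\mu$-uniformly star-convex of degree $q$ with an $L_p$-Lipschitz $p$-th derivative. Then Algorithm 1 has a dimension-free global superlinear rate with $\zeta_t=\zeta(\omega_t)$. It reaches error $\varepsilon$ within*

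$$O\Big(1+\omega(\Delta_0)^{\frac p{p^2-1}}+\log\log\big(3+1/\omega(\varepsilon)\big)\Big)$$

*iterations.*

*Proof.* We show by induction that $f(x_t)-f^*\le\varepsilon_t$, and that iteration $t$ contracts the gap by $\zeta(\omega_t)$. Drop the index $t$, and put $\Delta=f(x)-f^*$ and $u=x^*-x$. By (15) the method is monotone, so we may assume $\Delta>0$. By (2) and the induction hypothesis, $\bar L\|u\|^{p+1}\le\omega\Delta$.

Let $\varphi(s)=f(x+su)-f(x)$ and $a_j=D^jf(x)[u]^j/j!$. By (3),

$$\Big|\varphi(s)-\sum_{j=1}^pa_js^j\Big|\le\omega\Delta|s|^{p+1}. \tag{16}$$

Star-convexity implies that $\varphi$ is nonincreasing on $[0,1]$ and that $-\Delta\le\varphi(\alpha)\le-\alpha\Delta$ there. Applying (4) on $[0,\alpha]$ gives

$$\sum_{j=1}^p|a_j|\alpha^j\le\Gamma\big(|\varphi(\alpha)|+\omega\Delta\alpha^{p+1}\big),\qquad0<\alpha\le1. \tag{17}$$

We first bound the coefficient that the method does not see:

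$$-a_p\le4\Gamma\nu\Delta. \tag{18}$$

For $\omega\ge1$, this follows from (17) with $\alpha=\omega^{-1/(p+1)}$. For $\omega<1$, use $\varphi(s)\ge-\Delta$ at $s=\omega^{-1/2}$. Then (16), and (17) with $\alpha=1$, give

$$-a_ps^p\le\Delta+2\Gamma\Delta s^{p-1}+\omega\Delta s^{p+1},$$

which implies (18).

For $1\le j<p$, the weight of the $j$-th Taylor term in $\Omega_{x,\tau}$ is $\lambda+(1-\lambda)(-\tau)^j$. It differs from $1$ by at most $2/\tau$. By (16)–(18) and $\tau\ge4\Gamma$,

$$\begin{aligned}\Omega_{x,\tau}(\alpha u)-f(x)&\le\sum_{j=1}^{p-1}a_j\alpha^j+\frac2\tau\sum_{j=1}^{p-1}|a_j|\alpha^j+2\tau\omega\Delta\alpha^{p+1}\\&\le-\Delta\Big[\big(1-\tfrac{2\Gamma}\tau\big)\alpha-4\Gamma\nu\alpha^p-3\tau\omega\alpha^{p+1}\Big].\end{aligned}$$

Take $\alpha=\min\{1,\chi^{-1/(p-1)}\}$. Then $\tau\omega\alpha\le4\Gamma\nu$. This is immediate for $\omega\le1$, and for $\omega\ge1$ it follows from $\alpha\le\omega^{-1/(p+1)}$. The bracket is therefore at least

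$$\big(1-\tfrac12\min\{1,\nu\}\big)\alpha-\tfrac14\chi\alpha^p .$$

This is at least $\alpha/4$ if $\chi\ge1$, and at least $1-\frac34\chi$ if $\chi\le1$. By (15), $f(x_{t+1})-f^*\le\zeta(\omega_t)\Delta$, which completes the induction.

Finally, $\omega_{t+1}=\zeta_t^\sigma\omega_t$ with $\sigma=(p+1-q)/q>0$. So $\omega_t$ and $\zeta_t$ decrease strictly to zero. Halving $\omega_t$ takes $O(1+\omega_t^{p/(p^2-1)})$ iterations. Summing a geometric series, we reach $\omega_t\le(64\Gamma)^{-4}$ after $O(1+\omega_0^{p/(p^2-1)})$ iterations. From then on $\zeta_t\le\omega_t^{1/4}$ and $\omega_{t+1}\le\omega_t^{1+\sigma/4}$. This gives the last term of the bound. ∎

We can now answer the question from the introduction.

**Corollary 5.2.** *Let $q\ge2$ be real and $\bar q=2\lfloor q/2\rfloor$. Consider the $\mu$-uniformly star-convex functions of degree $q$ that have an $L$-Lipschitz derivative of order $\bar q+1$ and initial gap at most $\Delta_0$. Deterministic methods of order $m$ attain a dimension-free global superlinear rate on this class, for all values of $\mu,L,\Delta_0$, if and only if $m\ge\bar q$.*

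*Proof.* Sufficiency is Theorem 5.1 with $p=\bar q+1$.

For necessity, let $m\le\bar q-1$. One extra call per iteration makes every iterate a query point. A superlinear rate would then give error bounds that decay faster than any geometric sequence in the number of calls, uniformly in the dimension. For $q=\bar q$, this contradicts Theorem 3.2, whose instances have $\mu$ and $\Delta_0$ independent of $T$.

For $q>\bar q$, add $G(x)=(\|x\|-2)_+^{\bar q+2}$ to the polynomials of degree $\bar q$ from Theorem 3.2. The function $G$ is known in advance, so a method for the sum is also a method for the polynomial. It is convex and nonnegative, and it vanishes at $x_0$ and $x^*$. Its derivative of order $\bar q+1$ is $C$-Lipschitz. So the lower bound persists, and it remains to check (1) with exponent $q$.

For $\|h\|\le32$, the polynomial contributes $c\|h\|^{\bar q}\ge c'\|h\|^q$. Let $\|h\|\ge32$. The set of $s\in[0,\frac12]$ with $\|x+sh\|\ge\|h\|/8$ has measure at least $\frac14$. Also $\nabla^2G(z)\succeq c\|z\|^{\bar q}I$ for $\|z\|\ge4$. By Taylor's formula with integral remainder, $G$ contributes at least $c\|h\|^{\bar q+2}\ge c\|h\|^q$. ∎

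## 6 Conclusion

**Limitations.** The lower bounds concern deterministic methods. Theorem 3.2 needs dimension only $2T+2$, but the sharp dependence on $\kappa$ in Theorem 4.1 is proved in a dimension that is at least exponential in the number of calls. Algorithm 1 needs the parameters of the class and an exact minimizer of a possibly nonconvex model. Its first phase has exponent $p/(p^2-1)$, slightly larger than the exponent $1/p$ of the Basic Tensor Method.

**Conclusion and future work.** For even $q$, the condition $p\ge q$ of Kamzolov et al. is a necessary requirement on the derivatives that are computed. No amount of smoothness replaces the derivative of order $q$, or even improves the optimal linear rate. For odd $q$, one derivative can be saved under the same smoothness assumption. Two questions remain. *Does the threshold change for randomized methods? Can the factors $\kappa^{2/(3q-2)}$ and $\log(1/\varepsilon)$ be decoupled on polynomials of moderate dimension?*

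## Appendix A. Related Works

**Degenerate minimizers.** Newton's method at singular solutions, and its acceleration by longer steps under additional regularity conditions, are classical topics; see Griewank (1985). Welzel et al. (2025) extend the local analysis of Doikov and Nesterov (2022) to adaptive tensor methods with $p>q-1$ and show that their rates are sharp for those methods. Nesterov (2022) gives linearly convergent second-order methods for convex quartics with a positive definite fourth derivative. Theorem 3.2 shows that no deterministic second- or third-order method has a dimension-free superlinear rate on that class.

**Lower bounds.** The adaptive choice of coordinates goes back to Nemirovski and Yudin (1983), and the case $q=2$ of Theorem 3.2 is their classical bound for quadratics. Chains of higher powers are due to Arjevani et al. (2019) and Nesterov (2021a). Kornowski and Shamir (2020) and Bai and Bullins (2024) treat strong and uniform convexity.

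The result closest to Theorem 4.1 is that of Bai (2026), who settles the matched case $q=p+1$ for functions with a Lipschitz $p$-th derivative. That work repeats hard instances at successive scales, as we do, and points out the dimension loss in the uniform convexity of a plain chain. Its function class imposes no bound on further derivatives. For odd $p\ge3$, Theorem 4.1 obtains the optimal bound on the subclass where all further derivatives vanish. The new ingredients are the polynomials (5) and (19).

**Computing fewer derivatives.** Nesterov (2021b) and Ahookhosh and Nesterov (2024) use convexity to control odd derivatives by even ones. Dorn (2026) gives bounds for convex functions with independent oracle and smoothness orders, including for randomized methods. Those bounds also depend on the next even integer above the oracle order. Doikov and Grapiglia (2025) replace the highest derivative by finite differences at a dimension-dependent cost.

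For convex functions and $p=3$, Dorn derives from the quartic model of Nesterov (2022) the square-root recursion that also drives the last phase of Theorem 5.1. Trying two opposite steps to handle a cubic term appears in Carmon et al. (2017). Section 5 combines these two ideas to cover star-convex functions and all odd $p$.

## Appendix B. Proof of Lemma 4.2

Let $q=2n$. Write a point of $\mathbb E_N$ as $X=(x,(z_y)_{y\in Y})$, with $x\in V$ and $z_y\in\mathbb E_{N-1}$. Put

$$a=\|x\|^2,\qquad a_y=\|x-y\|^2,\qquad s_y=\|z_y\|^2,\qquad s=\sum_ys_y .$$

For constants $K\geq 0$ and $A>0$, with $K=0$ when $q=4$, define

$$J=\sum_y\sum_{j=1}^{n-1}\tbinom nj\big(a_y^{n-j}-a^{n-j}\big)s_y^j,\qquad H=K\sum_ya_ys_y+Aa,$$

$$F=(a+s)^n-\sum_ys_y^n+J+H .$$

Starting from $\Psi_0=0$, set

$$\Psi_N(X)=F(X)+\sum_y\theta^q\,\Psi_{N-1}(z_y/\theta). \tag{19}$$

Equivalently,

$$\Psi_N=\|X\|^q+J+H+\sum_y\big[\theta^q\Psi_{N-1}(z_y/\theta)-\|z_y\|^q\big]. \tag{20}$$

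Since $a_y-a=1-2\langle x,y\rangle$, the polynomial $J$ has degree less than $q$. So does $H$. By induction, the leading form of $\Psi_N$ is $\|X\|^q$.

### B.1 The gradient

The polynomial $F$ has no linear term, so $\nabla\Psi_N(0)=0$ for all $N$.

Consider a point with $x=y$ and $z_{y'}=0$ for all $y'\ne y$. The partial gradients of $\Psi_N$ in these $z_{y'}$ vanish, because $F$ depends on them only through $s_{y'}$. On the subspace where they are zero,

$$F=a^n+Aa+\sum_{j=1}^{n-1}\tbinom nja_y^{n-j}s_y^j+Ka_ys_y .$$

Every term divisible by $a_y$ has zero gradient at $x=y$. Hence

$$\nabla_x\Psi_N=(q+2A)y,\qquad\nabla_{z_y}\Psi_N=\theta^{q-1}\nabla\Psi_{N-1}(z_y/\theta).$$

Induction gives (11) with $g=q+2A$.

### B.2 A Hessian bound independent of the depth

Fix a direction $(h,v)$ with $v=(v_y)_{y\in Y}$. A double prime denotes the second derivative in this direction.

On the unit ball, $\sum_ys_y^j\le1$, so $|J|\le C$ regardless of the size of $Y$. By Lemma 2.1(i),

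$$\|\nabla^2J(X)\|\le C_1(1+\|X\|)^{q-3}.$$

By Lemma 2.2,

$$(a_ys_y)''\ge a_y\|v_y\|^2-20s_y\|h\|^2,\qquad H''\ge K\sum_ya_y\|v_y\|^2+(2A-20Ks)\|h\|^2. \tag{21}$$

For $q\ge6$ we will take $K\ge1$ and $2A\ge(20K)^3$. Then $2A-20Ks\ge-\|X\|^{q-3}$, as one sees by separating the cases $\|X\|\le20K$ and $\|X\|>20K$. For $q=4$ the same inequality holds because $K=0$.

Put $B=2C_1+2$. We claim that for $\theta\le\frac12$ and every $N$,

$$\nabla^2\Psi_N(X)\succeq\nabla^2\|X\|^q-B(1+\|X\|)^{q-3}I. \tag{22}$$

This is trivial for $N=0$. If it holds for $N-1$, the second derivative of the last sum in (20) is at least

$$-B\theta(\theta+\sqrt s)^{q-3}\|v\|^2. \tag{23}$$

The total loss in (20) is then at most $(C_1+1+B/2)(1+\|X\|)^{q-3}$, which proves (22). The constant $B$ does not depend on $K$, $A$ or $\theta$.

We now prove convexity by induction on $N$. At a given point $X$, fix a point $y\in Y$ nearest to $x$. Then $a_{y'}\ge\frac14$ for all $y'\ne y$, by the separation assumption. Write $s'=s-s_y$ and $v'=(v_{y'})_{y'\ne y}$. By (19) and the induction hypothesis, $\Psi_N''\ge0$ wherever $F''\ge0$.

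### B.3 Convexity for $q\ge6$

Take $\theta=\frac12$. Choose $\Lambda$ such that $qr^{q-2}\ge B(1+r)^{q-3}$ for all $r\ge\Lambda$. Since $\nabla^2\|X\|^q\succeq q\|X\|^{q-2}I$, inequality (22) gives $\Psi_N''\ge0$ for $\|X\|\ge\Lambda$.

Let $\|X\|\le\Lambda$, and put $u=(x,(z_{y'})_{y'\ne y})$. Expand in powers of $s_y$:

$$F-H=\sum_{j=0}^{n-1}\psi_j(u)\,s_y^j .$$

For $j\ge1$, the coefficients are nonnegative everywhere:

$$\psi_j=\tbinom nj\big[(a+s')^{n-j}-a^{n-j}+a_y^{n-j}\big]\ge0 .$$

All the $\psi_j$, including $\psi_0$, are independent of $K$ and $A$ and are bounded by $C$ on the unit ball. By Lemma 2.1(i), there is $M=M(q)$ that bounds $|\psi_j|$ and $\|\nabla^2\psi_j\|$ on the ball of radius $\Lambda+1$.

For $j\ge1$ we claim that $\|\nabla\psi_j(u)\|^2\le3M\psi_j(u)$. If $\psi_j(u)=0$, then $u$ minimizes $\psi_j$ and the gradient is zero. Otherwise, a step of length $r=(\psi_j(u)/M)^{1/2}\le1$ against the gradient gives

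$$0\le\psi_j(u)-r\|\nabla\psi_j(u)\|+\tfrac12Mr^2,$$

which implies the claim.

Apply Lemma 2.2 to the terms with $j\ge1$, and the Hessian bound to $\psi_0$. This gives

$$(F-H)''\ge-C_2(\|h\|^2+\|v'\|^2),$$

where $C_2\ge1$ depends only on $q$. Now fix

$$K=4C_2,\qquad2A=(20K)^3+20K\Lambda^2+C_2 .$$

By (21), $H''\ge C_2(\|h\|^2+\|v'\|^2)$. Hence $F''\ge0$.

### B.4 Convexity for $q=4$

Take $A=32$ and $\theta=1/(11B)$. Here

$$F=a^2+Aa+s'^2+2s's_y-\sum_{y'\ne y}s_{y'}^2+2\sum_{y'\in Y}a_{y'}s_{y'} .$$

The first three terms are convex. By Lemma 2.2, direct differentiation and (21), the second derivatives of the last three are at least

$$-40s\|v'\|^2,\qquad-12s\|v'\|^2,\qquad\tfrac12\|v'\|^2-40s\|h\|^2,$$

respectively. Since $(Aa)''=64\|h\|^2$, we get $F''\ge0$ whenever $s\le\frac1{104}$.

Now let $s\ge\frac1{104}$, and use (20). We have $(\|X\|^4)''\ge4(a+s)\|v\|^2$ and $H''=64\|h\|^2$. By Cauchy–Schwarz,

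$$J''=4\sum_{y'}(a_{y'}-a)\|v_{y'}\|^2-16\sum_{y'}\langle h,y'\rangle\langle z_{y'},v_{y'}\rangle\ge-(4a+s)\|v\|^2-64\|h\|^2 .$$

Together with (23), this gives

$$\Psi_N''\ge\big(3s-B\theta(\theta+\sqrt s)\big)\|v\|^2 .$$

The right side is nonnegative, because $\theta\le B\theta=\frac1{11}\le\sqrt s$. So $\Psi_N$ is convex in all cases. ∎
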